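# On the Exact Accuracy of Normal Approximation for Least Absolute Deviation Estimators in a 2-dimensional Sinusoidal Model with Irrational Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least absolute deviation (LAD) estimators for a 2-dimensional sinusoidal model are asymptotically normal. We determine how far this statement can be sharpened on a $T\times S$ image. The number of components is fixed, the amplitudes are non-zero and lie in a compact set, and the frequencies are irrational multiples of $\pi$, distinct along each axis. The noise is i.i.d. with median zero, and its density is positive at zero and has a bounded derivative.

The total variation distance to the normal limit then has exact order $1/T+1/S$. No corrected density can reduce the distance below order $(TS)^{-1/2}$, because the law of the estimators has a singular part with mass of exactly that order. On convex sets, however, an explicit density is accurate to $O(1/(TS))$. Under one more smoothness condition at zero, the frequency estimators follow their normal limit on convex sets to within $O(T^{-2}+S^{-2})$, even for skewed noise. Examples on square images show that this order is attained and that the extra condition cannot be dropped.

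**Keywords:** 2-dimensional sinusoidal model; Berry–Esseen bound; least absolute deviation estimator; lower bound; singular distribution; total variation

## 1 Introduction

Suppose that a $T\times S$ image follows the superimposed sinusoidal model
$$y(t,s)=\sum_{k=1}^p\big(A_k^0\cos(\lambda_k^0t+\mu_k^0s)+B_k^0\sin(\lambda_k^0t+\mu_k^0s)\big)+\epsilon(t,s),\qquad t\in[T],\ s\in[S].\tag{1}$$
The order $p$ is known, and the amplitudes and frequencies are to be estimated from the $N=TS$ observations.

Roy, Mitra and Archak (2023) proposed LAD estimation for (1) and obtained strong consistency and asymptotic normality. For the 1-dimensional model, see Kim, Kim and Choi (2000) and Naik and Kundu (2026). The limit theorem of Roy et al. carries no error bound, although in most of their simulations the asymptotic variances are already accurate on $25\times25$ images. We ask how accurate the theorem is, and how accurate any refinement of it can be.

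The closest answers concern linear LAD regression with $N$ observations. Koenker and Bassett (1978) wrote the exact density as a sum over interpolated subsets. Spady (1991) studied saddlepoint approximations, and De Angelis, Hall and Young (1993) developed Edgeworth approximations. Portnoy (2012) obtained a normal approximation with error $N^{-1/2}$ up to logarithms, where the Bahadur representation gives only about $N^{-1/4}$. Horowitz (1998) obtained refinements after replacing LAD by a smoothed estimator. For smooth criteria, accurate density approximations are given by Field (1982), Pázman (1984), Skovgaard (1990) and Jensen and Wood (1998). These results do not cover (1), where the criterion is neither smooth nor convex and the design is deterministic.

We work with frequencies that are irrational multiples of $\pi$, and prove the following under Assumptions 1–3 below.

- The error of the normal limit has exact order $1/T+1/S$, both in total variation and on convex sets.
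- With probability of exact order $N^{-1/2}$, the estimator falls in a fixed set of Lebesgue measure zero. Hence no Edgeworth, saddlepoint or other density has total variation error $o(N^{-1/2})$.
- On convex sets, an explicit density has error $O(1/N)$.
- If the noise density has a linear expansion at zero with quadratic remainder, the uncorrected normal limit of the frequency estimators has error $O(T^{-2}+S^{-2})$ on convex sets. This order cannot be improved in general.

It is known that a nonlinear $\ell_1$ fit may interpolate fewer points than it has parameters; see Watson (1980). This is the source of the singular part. We know of no earlier determination of its order, and of no earlier $O(1/N)$ approximation for an unsmoothed nonlinear LAD estimator.

Several of our tools are borrowed. Counting critical points follows Skovgaard (1990) and Jensen and Wood (1998). Exponential tilting follows Field (1982), and the sum over subsets is that of Koenker and Bassett (1978). Like Roy et al., we smooth the absolute value inside the proof, but we do not use their theorems.

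Section 2 fixes the assumptions. Section 3 describes the distribution of the estimators, and Section 4 compares it with the normal limit. Examples are given in Section 5 and conclusions in Section 6. The theorems are proved in the Appendix.

## 2 LAD estimators and model assumptions

Write $x=(t,s)$, $\omega_k=(\lambda_k,\mu_k)$, $d=4p$, $M=\min\{T,S\}$ and $L=\log N$. Let $f_\theta(x)$ be the signal in (1) at $\theta=(A_k,B_k,\lambda_k,\mu_k)_{k\le p}$. The LAD estimator $\hat\theta$ is any measurable minimizer of
$$Q(\theta)=\sum_x|y(x)-f_\theta(x)|\quad\text{over}\quad\Theta=(K\times K\times[0,\pi]\times[0,\pi])^p.$$

**Assumption 1.** The set $K\subset\mathbb R$ is compact, $\theta_0$ is interior to $\Theta$, and $\rho_k^2=(A_k^0)^2+(B_k^0)^2>0$ for every $k$.

**Assumption 2.** The errors $\epsilon_x$ are i.i.d. with distribution function $G$, and $G(0)=1/2$. Their density $g$ has a bounded derivative, and $g_0=g(0)>0$.

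**Assumption 3.** All the numbers $\lambda_k^0/\pi$ and $\mu_k^0/\pi$ are irrational. The $\lambda_k^0$ are distinct, and so are the $\mu_k^0$.

No moment or Diophantine condition is imposed. The frequencies and the normal, Cauchy and slash noise laws simulated by Roy et al. satisfy Assumptions 2 and 3.

We use the local coordinate
$$z=\big(A_k-A_k^0,\ B_k-B_k^0,\ T(\lambda_k-\lambda_k^0),\ S(\mu_k-\mu_k^0)\big)_{k\le p}\in\mathbb R^d.$$
The components of $\hat\theta$ are labelled so that the corresponding $|\hat z|$ is smallest. The normalized error of Roy et al. is $U=\sqrt N\hat z$. Its limit law is $\mathcal N=N_d(0,(4g_0^2\Sigma)^{-1})$, where $\Sigma$ is block diagonal with blocks
$$\begin{pmatrix}1/2&0&B_k^0/4&B_k^0/4\\0&1/2&-A_k^0/4&-A_k^0/4\\B_k^0/4&-A_k^0/4&\rho_k^2/6&\rho_k^2/8\\B_k^0/4&-A_k^0/4&\rho_k^2/8&\rho_k^2/6\end{pmatrix}.$$

Let $\langle\cdot\rangle$ denote the average over pixels, and put
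$$h_x(z)=f_\theta(x)-f_{\theta_0}(x),\qquad v_x=\nabla h_x,\qquad H_x=\nabla^2h_x,\qquad\Gamma(z)=\langle vv^\top\rangle.$$
The derivatives of $h_x$ of each fixed order are bounded on $|z|\le1$, uniformly in $x$, $T$ and $S$.

For two finite measures, $d_{\rm TV}$ is the supremum of their absolute difference over Borel sets, and $d_{\rm cx}$ is the supremum over convex Borel sets. All statements hold for sufficiently large $M$, with no restriction on $T/S$. Positive constants $c,C$ do not depend on $T,S$, and $\asymp$ means equality up to such constants.

## 3 Distribution of the LAD estimators

For a fixed polynomial $R$, summation by parts gives
$$\langle R(t/T,s/S)e^{i\omega\cdot x}\rangle=\begin{cases}O(1/M)&\text{if }\omega\notin2\pi\mathbb Z^2,\\O(1/N)&\text{if neither coordinate of }\omega\text{ lies in }2\pi\mathbb Z,\end{cases}\tag{2}$$
locally uniformly in $\omega$. The entries of $v_x$ and $H_x$ have the form
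$$a(x)=\operatorname{Re}\sum_{k=1}^pR_k(t/T,s/S)e^{i\omega_k\cdot x},\qquad\deg R_k\le2.\tag{3}$$
Let $\|a\|$ be the Euclidean norm of all the coefficients of the $R_k$. The second part of the next lemma takes the place of Cramér's condition.

**Lemma 3.1.** *Let Assumptions 1 and 3 hold, let $|z|\le1$, and let $I$ be a sub-rectangle whose sides are at least a fixed fraction of $T$ and $S$. Then:*

1. $\sum_{x\in I}a(x)^2\asymp N\|a\|^2$.
2. *For every $c'>0$ there is $c>0$ such that $\sum_{x\in I}\sin^2a(x)\ge c\sqrt N$ whenever $c'\le\|a\|\le N^5$.*

*Proof.* Apply (2) on $I$. Up to $O(\|a\|^2/M)$, the quantity $N^{-1}\sum_Ia^2$ equals $\frac12\sum_k\int|R_k|^2$, with the integrals taken over the rescaled rectangle. This gives part 1.

For part 2, assume by symmetry that $T\ge S$. By Dirichlet's approximation theorem and irrationality, there is a fixed integer $j\ge1$ with
$$0<|e^{ij\lambda_k^0}-1|<2^{-21}\quad\text{for all }k.$$
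The operator $\Delta a(t,s)=a(t+j,s)-a(t,s)$ preserves the form (3). It replaces $R_k$ by $(e^{ij\lambda_k^0}-1)R_k+O(\|R_k\|/T)$. Hence
$$c\|a\|\le\|\Delta a\|\le2^{-20}\|a\|.$$

Fix $c''>0$ such that $\|a\|\le c''$ implies $|a|\le1$ on the image. Let $l\ge0$ be the least integer with $\|\Delta^la\|\le c''$. Then $\|\Delta^la\|\ge c$, $4^l\le C\sqrt N$ and $lj=O(L)=o(T)$.

Let $I'$ be $I$ with its last $lj$ values of $t$ removed. On $I'$ we have $|\Delta^la|=\operatorname{dist}(\Delta^la,\pi\mathbb Z)$. The coefficients of $\Delta^l$ are integers whose absolute values sum to $2^l$. Part 1 and Minkowski's inequality therefore give
$$cN\le\sum_{I'}|\Delta^la|^2\le4^l\sum_I\operatorname{dist}(a,\pi\mathbb Z)^2\le C\sqrt N\sum_I\sin^2a.\qquad\square$$

Since the amplitudes are non-zero, part 1 shows that the eigenvalues of $\Gamma(z)$ lie between two positive constants for small $z$. On the ball $\mathcal B=\{|z|\le L/\sqrt N\}$, define
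$$q(z)=\frac{\det\big(2\sum_xg(h_x)v_xv_x^\top\big)}{\det\big(2\pi\sum_xv_xv_x^\top\big)^{1/2}}\ \prod_x\sqrt{4G(h_x)\{1-G(h_x)\}}.\tag{4}$$
Let $\Pi$ be the image of the measure $q(z)\mathbf 1_{\mathcal B}(z)\,dz$ under $z\mapsto u=\sqrt Nz$. In a location model, (4) reduces to a Stirling approximation of the density of the sample median.

**Theorem 3.2.** *Under Assumptions 1–3,*
$$d_{\rm cx}(\mathcal L(U),\Pi)\le\frac C{TS},\qquad d_{\rm TV}(\mathcal L(U),\Pi)\le\frac C{\sqrt{TS}}.$$
*The constant depends on $g$ only through $g_0$ and an upper bound for $|g'|$.*

*Proof.* See Appendix A.4.

No other choice of density improves the order of the second bound.

**Theorem 3.3.** *Under Assumptions 1–3, each of the following lies between $c/\sqrt{TS}$ and $C/\sqrt{TS}$:*

1. *the mass of the part of $\mathcal L(U)$ that is singular with respect to Lebesgue measure;*
2. *the infimum of $d_{\rm TV}(\mathcal L(U),\Pi')$ over all absolutely continuous finite signed measures $\Pi'$;*
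3. *the probability that the LAD fit passes through fewer than $4p$ observations.*

*Proof.* See Appendix A.5.

The measure $\Pi'$ may depend on $T$, $S$, $\theta_0$ and $g$. The obstruction is present for every noise law in Assumption 2, including the Gaussian.

## 4 Accuracy of the limiting normal distribution

We first consider the whole parameter vector.

**Theorem 4.1.** *Under Assumptions 1–3,*
$$c\Big(\frac1T+\frac1S\Big)\le d_{\rm cx}(\mathcal L(U),\mathcal N)\le d_{\rm TV}(\mathcal L(U),\mathcal N)\le C\Big(\frac1T+\frac1S\Big).$$
*For every $k$, the lower bound already holds for one linear combination of the two amplitude errors of component $k$.*

*Proof.* See Appendix A.6.

The frequency estimators are much closer to normal. Let
$$U_{\rm fr}=\big(T^{3/2}S^{1/2}(\hat\lambda_k-\lambda_k^0),\ S^{3/2}T^{1/2}(\hat\mu_k-\mu_k^0)\big)_{k\le p}.$$
Its limit $\mathcal N_{\rm fr}$ has independent centred normal coordinates. Those of component $k$ have variance $6/(g_0^2\rho_k^2)$.

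**Theorem 4.2.** *Let Assumptions 1–3 hold, and suppose that*
$$g(y)=g_0+g'(0)y+O(y^2)\quad\text{as }y\to0.\tag{5}$$
*Then $d_{\rm cx}(\mathcal L(U_{\rm fr}),\mathcal N_{\rm fr})\le C(T^{-2}+S^{-2})$.*

*Proof.* See Appendix A.6.

The noise need not be symmetric, and the true frequencies may be harmonics of one another.

## 5 Examples limiting further improvement

**Theorem 5.1.** *Let Assumptions 1 and 3 hold, and let $1<\gamma\le2$. There is a symmetric, unimodal, compactly supported density satisfying Assumption 2 such that, for $T=S$,*
$$\sup_y\Big|\mathbb P\{T^2(\hat\lambda_1-\lambda_1^0)\le y\}-\Phi\big(g_0\rho_1y/\sqrt6\big)\Big|\ge cT^{-\gamma}.$$
*Here $\Phi$ is the standard normal distribution function. For $\gamma=2$ the density can be taken infinitely differentiable.*

*Proof.* See Appendix A.7.

The case $\gamma=2$ shows that the order in Theorem 4.2 is attained. Letting $\gamma\downarrow1$ shows that, without (5), the exponent in Theorem 4.1 cannot be improved even for a single frequency. These densities also satisfy the noise assumption of Roy et al.

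## 6 Conclusion

Under Assumptions 1–3, the normal limit of the LAD estimators on a $T\times T$ image has total variation error of exact order $1/T$, and no approximation by a density has a smaller order. On convex sets, the density (4) has error $O(T^{-2})$. Under (5), the normal limit of the frequency estimators has this accuracy as well, and the exponent 2 is best possible. We have not treated frequencies that are rational multiples of $\pi$, or the additional error caused by estimating the asymptotic variance.

## A Appendix

We construct a random signed measure of total mass one that is concentrated very near $\hat z$. We then compute its mean and bound the cost of replacing it by a point mass at $\hat z$.

In A.1–A.4, the constants depend on $g$ only through $g_0$ and a bound for $|g'|$. A quantity is *negligible* if it is $O(N^{-l})$ for every $l$.

### A.1 Localization

Put $r_x(z)=h_x(z)-\epsilon_x$ and
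$$m_x=\mathbb E\operatorname{sgn}r_x=2G(h_x)-1=2g_0\,v_x\cdot z+O(|z|^2).\tag{6}$$
Divide the image into the halves $\mathcal X_1=\{t\le T/2\}$ and $\mathcal X_2=\{t>T/2\}$.

By Lemma 3.1 and the boundedness of $v_x$, there is $c_0\in(0,1)$ such that, for every unit vector $e$, the set
$$I_e=\{x\in\mathcal X_1:|v_x(0)\cdot e|\ge3c_0\}$$
has at least $c_0N$ elements. Write $\iota_{x,e}=\operatorname{sgn}(v_x(0)\cdot e)$, and fix a sufficiently fine finite net $\mathcal E$ of unit vectors. Whenever $z,z+w\in\mathcal B$, some $e\in\mathcal E$ satisfies
$$\iota_{x,e}\{h_x(z+w)-h_x(z)\}\ge2c_0|w|\quad\text{for all }x\in I_e.\tag{7}$$

Let $0<b\le N^{-6}$. A vector $\sigma\in[-1,1]^N$ is *admissible at $z$* if $\sigma_x=\operatorname{sgn}r_x(z)$ whenever $|r_x(z)|\ge b$.

**Lemma A.1.** *There is an event $\Omega$, not depending on $b$, whose complement has negligible probability, also conditionally on the values of any $d$ or fewer errors. On $\Omega$ the following hold.*

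*(a) $\hat z\in\frac12\mathcal B$.*

*(b) For all $z\in\mathcal B$, $e\in\mathcal E$ and $L^2/N\le\delta\le L^2/\sqrt N$,*
$$\#\{x:|r_x|\le\delta\}\le CN\delta,\qquad\#\{x\in I_e:\delta/2\le-\iota_{x,e}r_x\le\delta\}\ge cN\delta.$$

*(c) For all $z\in\mathcal B$ and all $\sigma$ admissible at $z$, we have $\|\sum\sigma_xH_x\|\le CL\sqrt N$. If $z\in\partial\mathcal B$, then also $z\cdot\sum\sigma_xv_x>|z|$.*

*Proof.* (a) The summands of $Q(\theta)-Q(\theta_0)$ are independent and bounded in absolute value by $|h_x|\le C$. Their means are $\int_0^{h_x}(2G-1)\ge ch_x^2$. By Hoeffding's inequality, the sum falls below half its mean with probability at most $\exp(-c\sum h_x^2)$. A union bound over a grid of mesh $N^{-3}$ in $\Theta$ shows that, apart from a negligible probability, every minimizer satisfies $\sum h_x^2\le L^{3/2}$.

We claim that $\langle h^2\rangle\to0$ and $M\to\infty$ force $z\to0$ after relabelling. Put $\alpha_k=A_k-iB_k$. By (2),
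$$\langle f_\theta e^{-i\omega_k^0\cdot x}\rangle\to\alpha_k^0/2\ne0.$$
The bound for geometric sums then shows that some component $j$ has $T|\lambda_j-\lambda_k^0|+S|\mu_j-\mu_k^0|$ bounded. Different $k$ require different $j$, so $z$ is bounded after relabelling.

Along a subsequence on which $z$ converges, $\langle h^2\rangle$ tends to
$$\frac12\sum_k\int_{[0,1]^2}|\alpha_ke^{i\xi_k\cdot y}-\alpha_k^0|^2\,dy,$$
where $\alpha_k$ and $\xi_k$ are the limiting amplitudes and scaled frequency errors. This vanishes only at $z=0$, which proves the claim. Near zero, Taylor's formula gives $\langle h^2\rangle\ge c|z|^2$. Thus $|\hat z|\le CL^{3/4}/\sqrt N$.

(b) Take $z$ and $\delta$ on grids of mesh $N^{-3}$. Apply Chernoff's bound to the counts for the intervals $[-2\delta,2\delta]$ and $[0.6\delta,0.9\delta]$. Their means are of order $N\delta\ge L^2$. A union bound applies, and moving off the grid changes the residuals by $O(N^{-3})$.

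(c) Hoeffding's inequality bounds both $\sum(\operatorname{sgn}r_x-m_x)v_x$ and $\sum(\operatorname{sgn}r_x-m_x)H_x$ by $L^{3/4}\sqrt N$ on the same grid, apart from a negligible probability. By (b), an admissible vector differs from the sign vector at a nearest grid point in $O(L^2)$ places. Both assertions now follow from (6) and the positivity of $\Gamma$.

Finally, fixing $d$ errors changes each of the sums and counts above by $O(1)$. This gives the conditional statement. $\square$

### A.2 A local limit theorem and a change of measure

Put $\eta=N^{-3}$. For a smooth compactly supported probability density $\varphi$ on $\mathbb R^{d'}$, write $\varphi_\eta(y)=\eta^{-d'}\varphi(y/\eta)$. In dimension $d$ we fix one such $\varphi$ supported in the unit ball.

**Lemma A.2.** *Let $z\in\mathcal B$ and $d'\le d+1$. Suppose that the coordinates of $a_x\in\mathbb R^{d'}$ have the form (3) with bounded coefficients, and that the eigenvalues of $\langle aa^\top\rangle$ are at least $c$. Let $I$ be the image or one of its halves, with at most $d+1$ pixels removed. Let $\sigma_x$ be independent signs with $|\mathbb E\sigma_x|\le CL^2/N$. Then, uniformly in $y$,*
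$$\mathbb E\varphi_\eta\Big(\sum_I\sigma_xa_x+y\Big)=\phi_\Xi(y+\bar a)+O(N^{-d'/2-1}).$$
*Here $\bar a=\sum_I(\mathbb E\sigma_x)a_x$, $\Xi=\sum_Ia_xa_x^\top$, and $\phi_\Xi$ is the $N(0,\Xi)$ density.*

*Proof.* We use Fourier inversion. The characteristic function of the sum is
$$\chi(\xi)=\prod_I\{\cos(\xi\cdot a_x)+i(\mathbb E\sigma_x)\sin(\xi\cdot a_x)\}.$$
By Lemma 3.1, the eigenvalues of $\Xi$ have order $N$. For $|\xi|\le c'$ with $c'$ small,
$$\log\chi(\xi)=i\xi\cdot\bar a-\tfrac12\xi^\top\Xi\xi+O\big(L^4|\xi|^2/N+L^2|\xi|^3+N|\xi|^4\big),$$
and the remainder is at most half the quadratic term. Also $\hat\varphi(\eta\xi)=1+O(\eta|\xi|)$. Integrating these errors against $e^{-cN|\xi|^2}$ gives $O(N^{-d'/2-1})$.

For $c'\le|\xi|\le N^4$, Lemma 3.1 gives
$$|\chi(\xi)|^2\le\exp\Big(-\frac12\sum_I\sin^2(\xi\cdot a_x)\Big)\le e^{-c\sqrt N}.$$
The region $|\xi|>N^4$ is negligible because $\hat\varphi$ decreases rapidly. $\square$

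Fix $z\in\mathcal B$, and put $u=\sqrt Nz$ and $\beta=1+|u|^2$. For a set $J$ of at most $d$ pixels, define
$$F_J=\sum_{x\notin J}(\operatorname{sgn}r_x)v_x,\qquad W_J=\sum_{x\notin J}(\operatorname{sgn}r_x)H_x,\qquad D=\frac{\prod_x(1-m_x^2)^{1/2}}{\det(2\pi N\Gamma(z))^{1/2}}.$$
By (4) and (6),
$$q\asymp N^dD,\qquad q(z)\le CN^{d/2}e^{-c|u|^2}.\tag{8}$$
Let $\tilde{\mathbb P}$ be the law under which the $\epsilon_x$ are independent, with densities proportional to
$$g(y)\exp\{-2g_0(v_x\cdot z)\operatorname{sgn}(h_x-y)\}.$$

**Lemma A.3.** *Uniformly in $z\in\mathcal B$, $|J|\le d$ and bounded $y$:*

*(a) $\mathbb E\varphi_\eta(F_J+y)=De^{-2g_0z\cdot y}\{1+O(\beta^2/N)\}$.*

*(b) $\|\mathbb E[W_J\varphi_\eta(F_J+y)]\|\le C\beta^2D$.*

*(c) If an event $E$ depends only on the errors in $\mathcal X_i\setminus J$ for one $i$, then $\mathbb E[\varphi_\eta(F_J+y);E]\le CD\,\tilde{\mathbb P}(E)$.*

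*Proof.* Write $m_x=\tanh(2g_0v_x\cdot z+\zeta_x)$. By (6), $\zeta_x=O(\beta/N)$. The tilted mean of $\operatorname{sgn}r_x$ is $\tanh\zeta_x$, and the normalizing constant of the tilted density is $(1-m_x^2)^{1/2}\cosh\zeta_x$. Hence, for the errors outside $J$,
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=e^{2g_0z\cdot F_J}\,\{1+O(\beta^2/N)\}\prod_x(1-m_x^2)^{1/2},\tag{9}$$
where only the first factor is random. Where $\varphi_\eta(F_J+y)\ne0$, that factor equals $e^{-2g_0z\cdot y}(1+O(\eta))$.

Lemma A.2 applies under $\tilde{\mathbb P}$ with $a_x=v_x$, $\bar a=O(\beta)$ and $\Xi=N\Gamma+O(1)$. It gives
$$\tilde{\mathbb E}\varphi_\eta(F_J+y)=\det(2\pi N\Gamma)^{-1/2}\{1+O(\beta^2/N)\},\tag{10}$$
also when $|J|=d+1$. This proves (a).

For (b), condition on $\operatorname{sgn}r_x$ and apply (10) to $J\cup\{x\}$ at the points $y\pm v_x$. The leading terms cancel, leaving
$$\tilde{\mathbb E}[(\operatorname{sgn}r_x)\varphi_\eta(F_J+y)]=O(\beta^2N^{-1-d/2}).$$
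Multiply by $H_x$, sum over $x\notin J$ and use (9). The factor $1+O(\eta)$ adds only $O(\eta ND)$.

For (c), use (9), condition on the errors in $\mathcal X_i$, and apply Lemma A.2 to the other half. $\square$

### A.3 A signed measure concentrated near the estimator

Let $\psi(r)=\max\{-1,\min\{1,r/b\}\}$, and put
$$F(z)=\sum_x\psi(r_x)v_x,\qquad W(z)=\sum_x\psi(r_x)H_x,\qquad J(z)=\{x:|r_x|<b\}.$$
Let $V_J$ be the matrix with columns $v_x$, $x\in J$. The map $F$ is Lipschitz. Almost surely, for almost every $z$, its derivative is
$$F'=b^{-1}V_{J(z)}V_{J(z)}^\top+W.$$
Define
$$\nu(dz)=\varphi_\eta(F(z))\det F'(z)\,\mathbf 1_{\mathcal B}(z)\,dz.$$

The degree formula for Lipschitz maps (Fonseca and Gangbo, 1995, Chapter 5) states that $\nu(\mathcal B)=\int\varphi_\eta(y)\deg(F,\mathcal B,y)\,dy$ when the support of $\varphi_\eta$ misses $F(\partial\mathcal B)$. On $\Omega$, Lemma A.1(c) shows that $F-y$ points outwards on $\partial\mathcal B$ for $|y|\le\eta$. The degree is then one, so
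$$\nu(\mathcal B)=1\quad\text{on }\Omega.\tag{11}$$

Call $(z',\sigma')$ *near-critical* if $z'\in\mathcal B$, $\sigma'$ is admissible at $z'$, and $|\sum\sigma'_xv_x(z')|\le\eta$. Every point in the support of $\nu$ is near-critical with $\sigma'_x=\psi(r_x)$. On $\Omega$, the point $\hat z$ is near-critical too: the first order condition gives subgradients $\sigma'_x$ of $|\cdot|$ at $r_x(\hat z)$ with $\sum\sigma'_xv_x(\hat z)=0$.

With the convention $\min\emptyset=\infty$, set
$$\ell(z)=\max_{e\in\mathcal E}\min\{|r_x|:x\in I_e,\ -\iota_{x,e}r_x\ge b\},\qquad Y(z)=1+\frac{\|W\|}{\sqrt N}+\min\{N\ell,L^2\}.$$
Call $z$ *sharp* if $J=J(z)$ has $d$ elements and the parallelepiped $V_J[-1,1]^d$ contains the ball of radius $C_1Y^2/\sqrt N$ centred at $\sum_J\psi(r_x)v_x$. The constant $C_1$ is chosen in the next proof.

**Lemma A.4.** *On $\Omega$, let $z\in\mathcal B$ satisfy $|F(z)|\le\eta$, and let $(z',\sigma')$ be near-critical. Then $|z'-z|\le Y(z)/(c_0N)$. If $z$ is sharp, then $|z'-z|\le N^2b$.*

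*Proof.* Put
$$w=z'-z,\qquad\sigma_x=\psi(r_x(z)),\qquad k_x=(\sigma'_x-\sigma_x)\{h_x(z')-h_x(z)\}.$$
Admissibility gives $\sigma_xr_x(z)\ge|r_x(z)|-2b$, and likewise at $z'$. Hence $k_x\ge-4b$.

If $\sigma'_x\ne\sigma_x$, then $|r_x(z)|\le b+C|w|$. By Lemma A.1(b), there are at most $C(N|w|+L^2)$ such pixels. Taylor's formula gives
$$h_x(z')-h_x(z)=v_x(z')\cdot w+O(|w|^2),\qquad\sum\sigma_xv_x(z')=F(z)+W(z)w+O(N|w|^2).$$
Combining these facts, and writing $W=W(z)$, we obtain
$$\sum_xk_x+w^\top Ww\le2\eta|w|+C(N|w|+L^2)|w|^2.\tag{12}$$

Choose $e$ as in (7). Suppose that $x\in I_e$ and $b\le-\iota_{x,e}r_x(z)\le c_0|w|$. Then $\sigma_x=-\iota_{x,e}$ and $\sigma'_x=\iota_{x,e}$, so $k_x\ge4c_0|w|$.

If $c_0|w|\ge L^2/N$, Lemma A.1(b) supplies $cN|w|$ such pixels, and so $\sum k_x\ge cN|w|^2-4Nb$. This contradicts (12), because $\|W\|+N|w|\le CL\sqrt N$. Therefore $|w|\le CL^2/N$.

On $\Omega$ we have $N\ell\le L^2$ and $Y\le CL^2$. Thus (12) now gives
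$$\sum k_x\le(2\eta+C\sqrt NY|w|)|w|=o(|w|).\tag{13}$$
If $c_0|w|\ge Y/N$, then $c_0|w|\ge\ell$, and there is at least one pixel of the above kind. This gives $\sum k_x\ge4c_0|w|-4Nb$, contradicting (13). The first assertion follows. Substituting it in (13) gives
$$\sum k_x\le C_2Y^2N^{-1/2}|w|.$$

For $x\in J=J(z)$ we have $|r_x(z)|<b$, and hence $\sigma'_x\{h_x(z')-h_x(z)\}\ge|h_x(z')-h_x(z)|-4b$. It follows that
$$\sum_xk_x\ge\sum_{x\in J}\big(|v_x\cdot w|-\sigma_xv_x\cdot w\big)-C|w|^2-CNb.\tag{14}$$
The support function of $V_J[-1,1]^d$ is $\sum_J|v_x\cdot w|$. If $z$ is sharp, the sum on the right of (14) is therefore at least $C_1Y^2N^{-1/2}|w|$. Taking $C_1=C_2+2$ gives $N^{-1/2}|w|\le CNb$. $\square$

Below, $o_b(1)$ denotes a quantity that tends to zero as $b\downarrow0$ with $T,S$ fixed, uniformly in $z\in\mathcal B$.

**Lemma A.5.** *For $z\in\mathcal B$ and integers $l\ge1$,*
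$$\mathbb E[\varphi_\eta(F)\det F']=q\{1+O(\beta^2/N)\}+o_b(1),\tag{15}$$
$$\mathbb E[\varphi_\eta(F)|\det F'|]\le Cq+o_b(1),\tag{16}$$
$$\mathbb E[\varphi_\eta(F)|\det F'|;\ z\text{ not sharp},\ l\le Y<l+1]\le CN^{-1/2}e^{-cl}q+o_b(1).\tag{17}$$
*Moreover, $\mathbb E[|\nu|(\mathcal B);\Omega^c]$ is bounded by a negligible quantity plus $o_b(1)$.*

*Proof.* Split each expectation according to the value $J$ of $J(z)$, and put $j=|J|$. On $(-1,1)^J$, the vector $\tau=(r_x/b)_{x\in J}$ has density $b^j\prod_Jg(h_x-b\tau_x)$. When $J(z)=J$, we have $F=F_J+V_J\tau$ and $W=W_J+O(1)$.

As a polynomial in $1/b$, the determinant $\det(b^{-1}V_JV_J^\top+W)$ has degree at most $\min\{j,d\}$. Up to $o_b(1)$, only the sets with $j\le d$ contribute, and only through the coefficient of $b^{-j}$. This coefficient is

- $(\det V_J)^2$ for $j=d$;
- $n_J^\top Wn_J$ for $j=d-1$, where $n_J$ is defined by $n_J\cdot y=\det(V_J,y)$;
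- $O(\|W\|^{d-j})$ for every $j\le d$.

Dropping the condition $|r_x|\ge b$ outside $J$ also costs $o_b(1)$.

When $J(z)=J$, the event $Y\ge l$ implies one of two events, each depending only on the errors in one $\mathcal X_i\setminus J$ and having $\tilde{\mathbb P}$-probability at most $Ce^{-cl}$. For the term $\|W\|$, apply Hoeffding's inequality to each half of $W_J$, whose tilted mean is $O(L^2)$. For the term $\ell$, the tilted densities are bounded below near zero, so for $1\le y\le L^2$ the probability that $N\ell>y$ is at most $|\mathcal E|(1-cy/N)^{c_0N-d}$. Lemma A.3(c) therefore gives
$$\mathbb E[\varphi_\eta(F);\ J(z)=J,\ Y\ge l\mid\tau]\le CDe^{-cl}.\tag{18}$$
On $\{l\le Y<l+1\}$, the sets of size $j$ consequently contribute in absolute value at most
$$CN^j\{(l+1)\sqrt N\}^{d-j}De^{-cl}\le CN^{-(d-j)/2}e^{-c'l}q.\tag{19}$$
This proves (16), and it handles $j<d$ in (17).

If $j=d$, $Y<l+1$ and $z$ is not sharp, then $V_J\tau$ lies within $C_1(l+1)^2/\sqrt N$ of the boundary of the parallelepiped. That boundary has bounded area. The set of such $\tau$ therefore has measure at most $C(l+1)^2/(\sqrt N|\det V_J|)$. The weight $(\det V_J)^2$ absorbs the denominator, and (18) completes the proof of (17).

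We turn to (15). The sets with $j=d$ contribute
$$\sum_{|J|=d}(\det V_J)^2\prod_{x\in J}g(h_x)\int_{[-1,1]^d}\mathbb E\varphi_\eta(F_J+V_J\tau)\,d\tau.$$
By symmetry of the cube, $\int e^{-2g_0z\cdot V_J\tau}d\tau=2^d\{1+O(|z|^2)\}$. Lemma A.3(a) and the Cauchy–Binet formula show that this contribution is $q\{1+O(\beta^2/N)\}$. By Lemma A.3(a) and (b), the sets with $j=d-1$ contribute $O(N^{d-1}\beta^2D)=O(\beta^2q/N)$. By (19), the smaller sets contribute $O(q/N)$.

For the last assertion, use $\varphi_\eta\le CN^{3d}$, $\|W\|\le CN$ and the conditional bound for $\Omega^c$ in Lemma A.1. $\square$

Since $Y\le C\sqrt N$ always, only finitely many $l$ occur for fixed $T,S$. We may therefore sum (17) over $l$.

### A.4 Proof of Theorem 3.2

Let $\chi$ be measurable with $|\chi|\le1$. By (8) and (15),
$$\mathbb E\int\chi\,d\nu=\int_{\mathcal B}\chi q\,dz+O(1/N)+o_b(1).$$
By (11), on $\Omega$,
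$$\int\chi\,d\nu-\chi(\hat z)=\int\{\chi(z)-\chi(\hat z)\}\,\nu(dz).\tag{20}$$
The contribution of $\Omega^c$ is negligible, up to $o_b(1)$. It remains to bound the expectation of (20) on $\Omega$.

First let $\chi$ be the indicator of a convex set $E$. The integrand vanishes unless $\operatorname{dist}(z,\partial E)\le|z-\hat z|$. For a fixed non-degenerate Gaussian measure, the $\delta$-neighbourhood of the boundary of any convex set has measure at most $C\delta$ (Bhattacharya and Ranga Rao, 1976, Section 3). With (8), this gives
$$\int_{\mathcal B}\mathbf 1\{\operatorname{dist}(z,\partial E)\le\delta\}\,q\,dz\le C\sqrt N\delta.$$
By Lemma A.4 and (16), the sharp points contribute $o_b(1)$. By Lemma A.4 and (17), the other points contribute at most
$$\sum_{l\ge1}CN^{-1/2}e^{-cl}\cdot\sqrt N\,\frac{l+1}{c_0N}+o_b(1)\le\frac CN+o_b(1).$$
Letting $b\downarrow0$ proves the bound for $d_{\rm cx}$.

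Next let $\chi$ be uniformly continuous. The sharp points again contribute $o_b(1)$. By (17), the other points contribute at most $CN^{-1/2}+o_b(1)$. Letting $b\downarrow0$ gives
$$\Big|\mathbb E\chi(\hat z)-\int_{\mathcal B}\chi q\,dz\Big|\le CN^{-1/2},$$
with $C$ independent of $\chi$. Such functions determine the total variation norm. $\square$

### A.5 Proof of Theorem 3.3

**Upper bounds.** For parts 1 and 2 these follow from Theorem 3.2. For part 3, suppose that $\Omega$ holds and that the $d$-th smallest of the numbers $|r_x(\hat z)|$ exceeds $N^3b$. By Lemma A.4, the support of $\nu$ then contains no sharp point. By (11), the points that are not sharp have $|\nu|$-mass at least one. By (17), this has probability at most $CN^{-1/2}+o_b(1)$. Now let $b\downarrow0$.

**Lower bounds.** Let $e_0$ be the coordinate vector belonging to $\lambda_1$. By the Cauchy–Binet formula, $\sum_{|J|=d-1}(n_J\cdot e_0)^2$ is a principal minor of $N\Gamma(z)$, and so has order $N^{d-1}$. The vectors $n_J$ are bounded. Hence there is $c_1>0$ such that, for each $z\in\mathcal B$, at least $cN^{d-1}$ sets $J$ satisfy $|n_J\cdot e_0|\ge c_1$.

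Call $z$ an *edge point* if $|z|\le N^{-1/2}$, $|F(z)|\le\eta$, the set $J=J(z)$ has $d-1$ elements, and
$$|n_J\cdot e_0|\ge c_1,\qquad|\psi(r_x)|\le\tfrac12\ \ (x\in J),\qquad|r_x|\ge N^{-2}\ \ (x\notin J),\qquad n_J^\top Wn_J\ge\sqrt N.$$

*Step 1: the expected mass of the edge points.* Fix $|z|\le N^{-1/2}$ and a set $J$ with $|n_J\cdot e_0|\ge c_1$. Put $a_x=(v_x,\ n_J^\top H_xn_J)\in\mathbb R^{d+1}$.

In the representation (3), the coordinates of $v_x$ have degree at most one. For the last coordinate, $R_1$ contains the term $-(A_1-iB_1)(n_J\cdot e_0)^2(t/T)^2$. By Lemma 3.1, the eigenvalues of $\langle aa^\top\rangle$ are therefore bounded below.

Apply Lemma A.2 under $\tilde{\mathbb P}$, using the product of $\varphi$ and a one-dimensional kernel. Integrate the last coordinate of the shift over $[-3\sqrt N,-2\sqrt N]$. Together with (9), this gives
$$\mathbb E[\varphi_\eta(F_J+y);\ n_J^\top W_Jn_J\ge2\sqrt N-1]\ge cN^{-d/2}$$
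for bounded $y$. By Lemma A.3(c), the event that some $|r_x|<N^{-2}$ outside $J$ removes only $O(N^{-1-d/2})$.

Now use the decomposition in the proof of Lemma A.5. Integrate over $\tau\in[-\frac12,\frac12]^J$, sum over $J$, and integrate over $|z|\le N^{-1/2}$. After discarding the negligible contribution of $\Omega^c$, we obtain
$$\mathbb E[\nu(\text{edge points});\Omega]\ge c\,\sqrt N\,N^{-d/2}\cdot N^{d-1}\cdot N^{-d/2}-o_b(1)=cN^{-1/2}-o_b(1).\tag{21}$$

*Step 2: an edge point locates the estimator.* Suppose that $\Omega$ holds, $z$ is an edge point and $(z',\sigma')$ is near-critical. Write $w=z'-z=w_\parallel+w_\perp$, with $w_\parallel$ parallel and $w_\perp$ orthogonal to $n_J$.

The columns of $V_J$ are bounded and $|n_J|\ge c_1$, so the $d-1$ singular values of $V_J$ are bounded below. Since $|\sigma_x|\le\frac12$ on $J$, the sum on the right of (14) is at least $c|w_\perp|$. Also,
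$$w^\top Ww\ge c\sqrt N|w_\parallel|^2-3\|W\|\,|w|\,|w_\perp|.$$
By Lemmas A.1 and A.4, $|w|\le CL^2/N$ and $(\sqrt N+\|W\|)|w|=o(1)$. Thus (12) and (14) give
$$c\sqrt N|w|^2\le2\eta|w|+CNb.$$
For sufficiently small $b$, this forces $|w|\le\eta$.

Outside $J$, we then have $|r_x(z')|\ge N^{-2}/2$ and $\sigma'_x=\sigma_x$. Consequently $|\sum_J(\sigma'_x-\sigma_x)v_x(z)|\le CN\eta$, which implies $|\sigma'_x|<1$ on $J$. Moreover,
$$n_J(z')^\top\Big(\sum_x\sigma'_xH_x(z')\Big)n_J(z')\ge\tfrac12\sqrt N.\tag{22}$$

Apply this first to $z'$ in the support of $\nu$. Then $J(z')=J$, and (22) gives $\det F'(z')>0$ for small $b$. By (11), $\nu$ is a probability measure, so $\nu(\text{edge points})\le1$. By (21), the probability that $\Omega$ holds and an edge point exists is at least $cN^{-1/2}$ for small $b$.

Apply it next to $z'=\hat z$. The residuals of the fit vanish exactly on $J$, which has $d-1$ elements. This proves the lower bound in part 3.

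*Step 3: the null set.* In the same situation, the first order condition shows that $\hat z$ is a zero of the real analytic function
$$\Psi_{J,\sigma}(z')=\det\Big(V_J(z'),\ \sum_{x\notin J}\sigma_xv_x(z')\Big).$$
At $\hat z$, the last column equals $-\sum_J\sigma'_xv_x$ and is $O(1)$. By (22), the derivative of $\Psi_{J,\sigma}$ at $\hat z$ in the direction $n_J(\hat z)$ is at least $\frac12\sqrt N-C>0$. So $\Psi_{J,\sigma}$ is not identically zero.

There are finitely many choices of $J$ and of the signs $(\sigma_x)_{x\notin J}$. Let $\mathcal Z$ be the union of the zero sets of those $\Psi_{J,\sigma}$ that are not identically zero. Then $\mathcal Z$ is a non-random set of Lebesgue measure zero, and $\mathbb P(\hat z\in\mathcal Z)\ge cN^{-1/2}$. This proves the lower bounds in parts 1 and 2. $\square$

### A.6 Proofs of Theorems 4.1 and 4.2

**Expansion of (4).** In this subsection, $v$, $H$ and $\Gamma$ are evaluated at zero. Let $\phi$ be the $N(0,(4g_0^2\Gamma)^{-1})$ density, let $g_1=g'(0)$, and put
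$$\varepsilon(\delta)=\sup_{0<|y|\le\delta}\frac{|g(y)-g_0-g_1y|}{|y|}.$$
We use the expansions
$$h_x=v_x\cdot z+\tfrac12z^\top H_xz+O(|z|^3),\qquad m_x=2g_0h_x+g_1h_x^2+O\big(h_x^2\varepsilon(|h_x|)\big),$$
together with the first order expansion of $\log\det$. For $|u|\le L$ they give
$$\log\frac{N^{-d/2}q(u/\sqrt N)}{\phi(u)}=\frac{P(u)}{\sqrt N}+O\Big(\frac{\beta^2}N+\frac{\beta^{3/2}\varepsilon(C|u|/\sqrt N)}{\sqrt N}\Big),$$
where
$$P(u)=\langle v^\top\Gamma^{-1}Hu\rangle-2g_0^2\langle(v\cdot u)\,u^\top Hu\rangle+\frac{g_1}{g_0}\langle(v\cdot u)\,v^\top\Gamma^{-1}v\rangle-2g_0g_1\langle(v\cdot u)^3\rangle.$$
This is an odd polynomial of degree at most three, with bounded coefficients. The logarithm above is uniformly $o(1)$, and the Gaussian tail beyond $|u|=L$ is negligible. Exponentiating and integrating gives
$$d_{\rm TV}\big(\Pi,\ (1+N^{-1/2}P)\phi\,du\big)=\begin{cases}o(N^{-1/2})&\text{under Assumption 2},\\O(1/N)&\text{if (5) also holds}.\end{cases}\tag{23}$$

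**Proof of Theorem 4.1.** By (2), $\Gamma=\Sigma+O(1/M)$. Since $N^{-1/2}\le1/M$, the upper bound follows from (23) and Theorem 3.2.

For the lower bound, rotate the two amplitude coordinates of component $k$ so that one of them is
$$u^\circ=(B_k^0u_{A_k}-A_k^0u_{B_k})/\rho_k.$$
Put $a(x)=\{B_k^0\cos(\omega_k^0\cdot x)-A_k^0\sin(\omega_k^0\cdot x)\}/\rho_k$. The derivatives of $h_x$ in this coordinate and in the two frequency coordinates of component $k$ are $a(x)\,(1,\rho_kt/T,\rho_ks/S)$.

By the second case of (2), their Gram matrix is half that of $(1,\rho_kt/T,\rho_ks/S)$, up to $O(1/N)$. Their averaged products with all the other derivatives are $O(1/N)$. The index $t$ has mean $(T+1)/2$ and variance $(T^2-1)/12$, and similarly for $s$. The variance of $u^\circ$ under $\phi$ is therefore
$$\frac2{4g_0^2}\Big(1+3\,\frac{T+1}{T-1}+3\,\frac{S+1}{S-1}\Big)+O(1/N)=\frac1{4g_0^2}\Big(14+\frac{12}{T-1}+\frac{12}{S-1}\Big)+O(1/N).$$
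Under $\mathcal N$ the variance is $14/(4g_0^2)$. The two Gaussian probabilities of the slab $\{|u^\circ|\le1\}$ thus differ by at least $c(1/T+1/S)$.

The odd function $P\phi$ integrates to zero over this slab. The remaining errors, from (23) and Theorem 3.2, are $o(N^{-1/2})=o(1/T+1/S)$. $\square$

**Proof of Theorem 4.2.** The inverse image of a convex set under a coordinate projection is convex. By Theorem 3.2, it suffices to study the frequency marginal of $\Pi$.

Let $\bar x=(\bar t,\bar s)=((T+1)/2,(S+1)/2)$. Replace each complex amplitude $\alpha_k=A_k-iB_k$ by
$$\alpha_k^*=\alpha_ke^{i(\omega_k-\omega_k^0)\cdot\bar x}.$$
This change of the coordinate $z$ fixes the frequency coordinates, has Jacobian one, and has bounded derivatives near zero. Formula (4) keeps its form. The image of $\mathcal B$ lies between two balls with radii of order $L/\sqrt N$. Hence (23) holds in the new coordinates, with $v$, $H$, $\Gamma$ and $P$ recomputed.

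The signal is now
$$\operatorname{Re}\sum_k\alpha_k^*\,e^{i(\omega_k-\omega_k^0)\cdot(x-\bar x)}e^{i\omega_k^0\cdot x}.$$
Each differentiation in a frequency coordinate brings one factor $\tilde t=(t-\bar t)/T$ or $\tilde s=(s-\bar s)/S$. By (2), $\Gamma=\Gamma_0+O(1/N)$, where $\Gamma_0$ is diagonal with entries
$$\Big(\frac12,\ \frac12,\ \frac{\rho_k^2}{24}(1-T^{-2}),\ \frac{\rho_k^2}{24}(1-S^{-2})\Big)_{k\le p}.$$
Replace $\Gamma$ by $\Gamma_0$ in $\phi$ and $P$, at a cost of $O(1/N)$.

Consider a monomial of $P$ that has odd degree in the frequency variables. Since $\Gamma_0$ is diagonal, contraction with $\Gamma_0^{-1}$ adds an even number of frequency derivatives. The coefficient of the monomial is therefore a bounded linear combination of averages
$$\langle\tilde t^{\,l}\tilde s^{\,l'}e^{i\omega\cdot x}\rangle,\qquad l+l'\text{ odd},$$
where $\omega$ is a signed sum of at most three true frequencies. If $\omega\in2\pi\mathbb Z^2$, this average vanishes by symmetry about $\bar x$. Otherwise it is $O(1/M)$ by (2). Such monomials contribute $O(N^{-1/2}/M)=O(M^{-2})$ in total.

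Every other monomial of $P$ has odd degree in the amplitude variables, because $P$ is odd. It vanishes when those variables are integrated out.

The frequency marginal of $\Pi$ is thus within $O(M^{-2})$ in total variation of that of $N(0,(4g_0^2\Gamma_0)^{-1})$. The latter is within $O(M^{-2})$ of $\mathcal N_{\rm fr}$. $\square$

### A.7 Proof of Theorem 5.1

For each $\kappa\ge0$, choose a symmetric, unimodal, compactly supported $C^1$ density with derivative bounded by one and with
$$g^{(\kappa)}(y)=\tfrac14-\kappa|y|^\gamma$$
in a neighbourhood of zero. The neighbourhood may depend on $\kappa$. For $\gamma=2$, choose the density to be infinitely differentiable. Let $q_\kappa$ and $\Pi_\kappa$ be the corresponding objects in (4). The constants below do not depend on $\kappa$, although the required size of $T$ does.

For $z\in\mathcal B$ and large $T$,
$$|m_x|=\frac{|h_x|}2-\frac{2\kappa}{\gamma+1}|h_x|^{\gamma+1}.$$
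So $\frac12\log(1-m_x^2)$ exceeds its value at $\kappa=0$ by at least $\kappa|h_x|^{\gamma+2}/6$. By Jensen's inequality, $\sum|h_x|^{\gamma+2}\ge cN|z|^{\gamma+2}$. The determinant in the numerator of (4) is at least $(1-C\kappa|z|^\gamma)^d$ times its value at $\kappa=0$. Hence
$$\log(q_\kappa/q_0)\ge\kappa N^{-\gamma/2}\big(c|u|^{\gamma+2}-C|u|^\gamma\big).$$
There is therefore a constant $y_0$ such that $q_\kappa\ge(1+\kappa N^{-\gamma/2})q_0$ whenever $y_0\le|u|\le L$.

Let $E$ be the half-space $\{u_{\lambda_1}>y_0\}$, and let $T=S$. The proof of Theorem 4.2 gives $\Pi_0(E)=\mathcal N(E)+O(1/N)$, and $\mathcal N(E)$ is a positive constant. All the densities $g^{(\kappa)}$ have the same limit law $\mathcal N$ and the same constant in Theorem 3.2. Under $g^{(\kappa)}$ we conclude that
$$\mathbb P(U\in E)-\mathcal N(E)\ge c\kappa N^{-\gamma/2}-C/N.$$
Fix $\kappa$ with $c\kappa\ge C+1$. Since $\gamma\le2$, the right side is at least $N^{-\gamma/2}=T^{-\gamma}$. $\square$
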